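# On the Value of Remembering Payoffs under Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an individual who repeatedly chooses between two arms and recalls all of his past choices but only his latest payoff. He can attain minimax regret if and only if his discount factor satisfies $\delta\le(\sqrt{17}-3)/2$. As $\delta\to1$, his best course is to test both arms equally often and then commit to one of them. His minimax regret is then approximately $0.336\sqrt{1-\delta}$. This exceeds minimax regret under perfect recall by a factor that stays bounded and bounded away from one.

JEL classification: D81, D83.

## 1 Introduction

People often know what they did long after they have forgotten how it turned out. Organizations likewise keep better records of their decisions than of the experience behind them. We ask how much this matters to someone who faces a two-armed bandit without a prior and evaluates rules by their maximal regret.

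Schlag (2003), building on Berry and Fristedt (1985), shows that two rounds of memory suffice to attain minimax regret when $\delta\le(\sqrt5-1)/2\approx0.618$. He also introduces *$n$ round action memory*, under which the individual recalls his last $n$ choices but only his last payoff. He attains minimax regret with two round action memory for $\delta$ up to approximately $0.544$, and shows that no $n$ suffices at $\delta=(\sqrt5-1)/2$.

We remove the bound on $n$ and speak simply of *action memory*. Storage is then no longer scarce, since the individual can record a payoff by letting his next choice depend on it. However, he can do so only by being willing to choose either arm. Keeping records is thus in conflict with using what has been learned. We determine when this conflict is costly and how it is best resolved.

First we show that forgetting payoffs is costless if and only if $\delta\le\delta^*:=(\sqrt{17}-3)/2\approx0.562$. Below this cutoff three rounds of action memory are enough. Above it the entire history of choices is not. The result covers all discount factors, including those for which the worst case prior is not known.

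Next we consider patient individuals. A *test rule* samples both arms with equal probability until some stopping time and then chooses the apparently better arm forever. We show that minimax regret under action memory equals minimax regret among test rules, up to an error of order $(1-\delta)\log\frac1{1-\delta}$. Both values are of order $\sqrt{1-\delta}$, and we enclose the constant between two explicit expressions that evaluate to $0.3358$ and $0.3360$. Perfect recall is better by a fixed percentage.

Using choices to store information is familiar from bandits with a bounded window of recall (Smith and Pyke, 1965; Geiger et al., 2021). In that literature old choices are forgotten along with old payoffs. Hirshleifer and Welch (2002) study a Bayesian who recalls actions but not signals. Closest to our lower bound is the planner's problem of Smith et al. (2021) in the herding model of Bikhchandani et al. (1992). We borrow their view of it as an experimentation problem in which one chooses a map from signals to actions. There the prior is given and signals do not depend on actions. Here one rule has to work for all pairs of payoff distributions.

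Rules that first test and then commit go back to Vogel (1960) and Anscombe (1963). Garivier et al. (2016) show that they are suboptimal in Gaussian bandits with perfect recall. In our setting this two-phase form is not imposed. It emerges as the asymptotically best response to forgetting payoffs.

Sections 2 and 3 contain the model and the selection criterion. Section 4 derives the cutoff and Section 5 treats patient individuals.

## 2 Decision Problems and Rules

There are two arms $a$ and $b$. A *decision problem* $D$ assigns to each arm a payoff distribution on $[0,1]$. The means are denoted by $p$ and $q$. In round $t$ the individual chooses an arm $a_t$ and receives an independent draw $x_t$ from its distribution. A *Bernoulli* problem has only the payoffs $0$ (*failure*) and $1$ (*success*) and is identified with $(p,q)$.

A *behavioral rule* maps histories into probabilities of choosing each arm. It has *action memory* if the choice in round $t+1$ depends only on $(a_1,\dots,a_t,x_t)$. A *randomized rule* draws a behavioral rule before round one, and has action memory if the rules it draws do. Against Bernoulli problems, any rule with action memory is equivalent to a lottery over deterministic rules with action memory, obtained by making all random choices in advance.

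A rule for Bernoulli problems extends to all problems by treating each payoff $x$, once and for all, as a success with probability $x$. The distribution of choices then depends only on $(p,q)$. This extension preserves action memory, since such a rule consults each payoff only once. **We may therefore restrict attention to Bernoulli problems.**

## 3 Selection

Let $\delta\in(0,1)$ and $\varepsilon=1-\delta$. The *regret* of a rule $\phi$ is
$$L_\phi(D)=\max\{p,q\}-\varepsilon\sum_{t\ge1}\delta^{t-1}\mathbb E x_t .$$
Let $V=\min_\phi\sup_D L_\phi(D)$, and let $V_A$ be the same minimum taken over randomized rules with action memory. Both minima exist, as the deterministic rules in either class form a compact set in the product topology and regret is jointly continuous. A rule *attains minimax regret* if its maximal regret equals $V$.

We use the following result of Berry and Fristedt (1985); see also Schlag (2003, Proposition 1). There is a *worst case prior* $Q$ on Bernoulli problems, symmetric in the two arms, such that $\int L_\phi\,dQ\ge V$ for every rule $\phi$.

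Call a choice of the worse arm a *mistake*, and give a mistake in round $t$ the weight $\delta^{t-1}$. For $p>q$, let $M_\phi(p,q)$ be the expected total weight of mistakes, summed over the two problems $(p,q)$ and $(q,p)$. Put
$$R_\phi=(p-q)M_\phi,\qquad w=1-p .$$
The average regret in these two problems is $\varepsilon R_\phi/2$. Round one alone gives $M_\phi\ge1$, so $V\ge\varepsilon/2$.

A deterministic rule is *loyal* if it stays forever with the first arm that yields a success. It is *balanced* if until then it never chooses an arm that has been chosen more often than the other. After each pair of failures of a balanced loyal rule, $(p,q)$ and $(q,p)$ are equally likely. Hence all such rules have the same value of $M$ as the one that alternates, namely
$$M_0=(1+\delta w)N_0,\qquad N_0=\frac{1+\delta q/\varepsilon}{1-\delta^2w(1-q)} .$$
Here $N_0$ and $\delta wN_0$ are the weights of mistakes when alternation starts with the worse and with the better arm, respectively.

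## 4 Attaining Minimax Regret with Action Memory

Notice that $\delta^*$ is the positive root of $\delta^2+3\delta-2$.

### 4.1 Small discount factors

**Proposition 1** *Let $\delta\le\delta^*$ and $X=\max\{0,2\delta-1\}$. The following rule attains minimax regret, and $V=\varepsilon/2$. Choose each arm with probability $1/2$ in round one. After round $t$:*

*(i) if $t=1$ or $a_t\neq a_{t-1}$, switch arms with probability $1-x_t$;*

*(ii) if $t=2$ and $a_2=a_1$, switch arms with probability $(1-x_2)X/\delta^2$;*

*(iii) otherwise do not switch.*

The rule needs only to know the last two choices, the last payoff, and whether there was an earlier choice. So it has three round action memory. It improves on Schlag's cutoff of $0.544$ by treating round two differently from later rounds.

**Proof.** Comparing the rule with the alternating loyal rule gives
$$M=M_0+XpwN_0-Xq(1-q)\Big(\frac1\varepsilon-\delta wN_0\Big)=\Big(1+\frac{\delta q}{\varepsilon}\Big)(1+Z)-\frac{Xq(1-q)}\varepsilon,$$
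where
$$Z=w\,\frac{\delta+Xp+\delta Xq(1-q)+\delta^2(1-q)}{1-\delta^2w(1-q)} .$$
Since $X\le\delta$ and $\delta+\delta^2+X\le1$, we have $Z\le w/p$. Moreover $\delta-X\le\varepsilon$, $X\le\varepsilon$ and $\delta\le2\varepsilon$. Using $p-q\le p(1-q)$ we obtain
$$M\le1+q+q^2+(1+2q)\frac wp\le\frac1{1-q}+\frac{w}{(1-q)(p-q)}=\frac1{p-q}.$$
So $R\le1$. As the rule is symmetric, its regret never exceeds $\varepsilon/2$. ■

### 4.2 Necessary conditions

We next describe what a rule with action memory would have to look like if it attained minimax regret when $V>\varepsilon/2$. Let $I=(0,1)^2$. For $i\in\{0,1\}$ let $B_i$ be the set of problems in which one mean equals $i$ and the other lies in $(0,1)$. Since $M$ is unaffected by relabeling the arms, we describe each deterministic rule as if it started with $a$.

**Proposition 2** *Assume that $V>\varepsilon/2$ and that a lottery $\phi$ over deterministic rules with action memory attains minimax regret. Then $Q(I)=0$, $Q(B_0)>0$ and $Q(B_1)>0$. Almost every rule $f$ drawn by $\phi$ behaves as follows.*

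*(i) After a failure in round one it is balanced and loyal.*

*(ii) There is a possibly empty sequence of rounds $2\le k_1<k_2<\cdots$ such that, after a success in round one, $f$ stays with $a$ until a failure occurs in one of these rounds. It then tries $b$. If $b$ fails at once, it returns to $a$ forever. Otherwise it stays with $b$ at least until $b$ fails.*

**Proof.** Almost every $f$ is Bayesian optimal under $Q$ among all rules. Moreover $Q$-almost every problem maximizes $R_\phi$ and satisfies $|p-q|\ge V$.

*Step 1. If $Q(I)>0$, then $Q(B_0)>0$ and $f$ is loyal.*

Every finite history consistent with $f$ now has positive probability, so $f$ is optimal after each of them.

Almost surely only one arm is chosen infinitely often. Indeed, on the event that both are, the posterior probability $\pi_t$ assigned to the truly better arm tends to one by martingale convergence. Choosing that arm forever has conditional regret at most $1-\pi_t$, while choosing the other now has conditional regret at least $\varepsilon V\pi_t$. So $f$ eventually chooses only the former, a contradiction.

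Fix any history consistent with $f$. There are countably many eventually constant sequences of choices, so one of them has positive probability conditional on this history and on $I$. Along this sequence the next choice can depend on the current payoff only finitely often, as otherwise the sequence would have probability zero at each point of $I$. Hence the history has an extension after which $f$ is *locked*, meaning that it chooses one arm, say $a$, whatever the payoffs.

After this extension the posterior must give positive weight to $\{0<p<1,\ q=0\}$. Suppose not. Let $u$ be the essential infimum of $p$ under $Q$ restricted to $I$. By symmetry, $q\ge u$ almost everywhere on $I$. The event $H=\{0<p<1,\ p<u+V\}$ has positive posterior probability. Almost surely on $H$ we have $q>p-V$, and hence $q\ge p+V$. Choosing $a$ forever reveals $p$, so with positive probability the posterior of $H$ tends to one. Switching to $b$ forever is then strictly better, a contradiction.

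Thus $Q(B_0)>0$, and no history consistent with $f$ contains a success of each arm. The latter means that $f$ is loyal.

*Step 2. Under $Q$, or under $Q$ restricted to $B_0$, the best loyal rules are exactly the balanced ones, provided $Q(B_0)>0$.*

A best loyal rule exists by compactness. Suppose that it chooses $b$ when there have been only failures and $b$ has failed more often. The posterior mean of $p-q$ is then positive, and this remains true if $p-q$ is multiplied by a positive symmetric function of $(p,q)$.

If the rule never returns to $a$, choosing $a$ forever is better. Otherwise it plans at some such history to try $b$ and then $a$. Reversing these two choices changes the continuation payoff by $(p-q)(\varepsilon+\delta p)(\varepsilon+\delta q)$, which is again an improvement.

*Step 3. The support of $Q$.*

Suppose that $Q(B_0)>0$ and that almost every $f$ is loyal. Then $M_\phi=M_0$ by Step 2. For $0<p<1$,
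$$M_0(p,0)=1+\frac{(\delta+\delta^2)w}{1-\delta^2w}<1+\frac{\delta w}\varepsilon=M_0(1,w).$$
Both problems have gap $p$, so no point of $B_0$ maximizes $R_\phi$, a contradiction. By Step 1 we conclude that $Q(I)=0$.

The rule that switches exactly after failures has $R(1,q)=(1-q)/(1-\delta q)\le1$. As $V>\varepsilon/2$, this forces $Q(B_0)>0$. If $Q(B_1)=0$, then any success identifies the better arm and $f$ is loyal, which we have just excluded.

*Step 4. The form of $f$.*

After a failure in round one, the optimal continuations on $B_0$ are exactly the balanced loyal ones. These make no further mistake in problems where the better mean is $1$. This proves (i).

Now consider a history consisting only of successes of $a$. Let $g$ be the continuation that stays with $a$ until it fails, tries $b$ once, and then chooses $b$ forever after a success and $a$ forever after a failure. We compare $g$ with any continuation that switches now.

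- If the worse mean is $0$, switching now is a mistake, while $g$ makes at most one mistake, and makes it later.
- If the means are $1$ and $u\in(0,1)$, then $g$ makes no mistake after the first failure. The probability of a mistake in a given round with no earlier failure is proportional to $u^n$, where $n$ counts the earlier choices of the arm chosen in that round. The continuation $g$ maximizes $n$ in every round, and is strictly better in the present one.

So $f$ does not switch after an unbroken run of successes. By action memory, it never leaves its initial run on $a$ directly after a success. This yields the rounds $k_j$.

When $f$ leaves, $a$ has shown both outcomes, so the next payoff of $b$ identifies the better arm. The remaining claims in (ii) follow because $B_0$ and $B_1$ both have positive probability. ■

### 4.3 The cutoff

**Proposition 3** *$V_A=V$ if and only if $\delta\le\delta^*$.*

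**Proof.** Given Proposition 1, assume that a lottery $\phi$ over deterministic rules with action memory attains minimax regret.

*Case 1: $V=\varepsilon/2$.* Then $R_\phi\le1$, and almost every $f$ has $M_f(1,0)=1$. So $f$ switches after a failure in round one and does not switch after an unbroken run of successes. Let $k\in\{2,3,\dots,\infty\}$ be the first round after round one in which a failure ends the initial run on $a$. Then
$$M_f(1,q)\ge1+q\,\frac{\delta-\delta^k}{\varepsilon},\qquad M_f(p,0)\ge1+w\big(\delta+\delta^2+\delta^kp^{k-1}\big).$$
The first bound holds because an initial success keeps $f$ on $a$ through round $k$. The second counts the mistakes after one initial failure, after two initial failures, and after $k-1$ successes followed by a failure.

Let $X=\mathbb E_\phi\delta^k$. Letting $q\to0$ and $w\to0$ in $R_\phi\le1$ gives $\delta-X\le1-\delta$ and $\delta+\delta^2+X\le1$. Adding these yields $\delta\le\delta^*$.

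It remains to exclude $V>\varepsilon/2$. In that case Proposition 2 applies. Let $\beta_j=\mathbb E_\phi\delta^{k_j}$, where missing terms of the sequence count as $\infty$. Then $\beta_{j+1}\le\beta_j\le\delta^{j+1}$. With $J(u)=(1-u)\sum_{j\ge1}\beta_ju^j$, comparison with a balanced loyal rule gives
$$M_\phi(p,q)\ge M_0(p,q)+\frac{J(p)}{1-\delta q}-\frac{(1-\delta w)J(q)}{\varepsilon},\tag{1}$$
with equality on $B_0\cup B_1$.

*Case 2: $V>\varepsilon/2$ and $\delta\le0.828$.* We first locate the maximizers of $R_\phi$. By (1),
$$\varepsilon R_\phi(1,q)=(1-q)\sum_{j\ge0}c_jq^j,$$
where $c_0=\varepsilon$, $c_1=\delta-\beta_1$ and $c_j=\beta_{j-1}-\beta_j$ for $j\ge2$. These coefficients are nonnegative and $\sum_{j\ge2}c_j\le\delta^2$. For $q\ge1/2$, the derivative of $(1-q)q^j$ is at most $0$ if $j=1$ and at most $1/4$ if $j\ge2$. So the derivative of $\varepsilon R_\phi(1,q)$ is at most $-\varepsilon+\delta^2/4<0$. Maximizers in $B_1$ therefore have $q<1/2$.

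On $B_0$,
$$R_\phi(p,0)=\frac{p(1+\delta w)}{1-\delta^2w}+pJ(p).$$
For $p\le1/2$ the second term is nondecreasing. The first has logarithmic derivative
$$\frac{1-\delta^2}{p(1-\delta^2w)}-\frac\delta{1+\delta w}\ge\frac{4(1-\delta^2)}{2-\delta^2}-\delta>0 .$$
Maximizers in $B_0$ therefore have $p>1/2$.

Suppose that only $a$ has been chosen, with $s\ge1$ successes and $r\ge1$ failures. The advantage of trying $b$ now over staying with $a$ forever is a positive multiple of
$$\Gamma(s,r)=\int_{B_1}u^s(1-u)^{r+1}dQ-\varepsilon\int_{B_0}u^{s+1}(1-u)^r\,dQ,$$
where $u$ denotes the mean that lies in $(0,1)$. We have $u<1/2$ in the first integral and $u>1/2$ in the second.

Hence $\Gamma(s,1)<0$ for large $s$. As $f$ leaves $a$ after $k_j-1$ successes and one failure, its sequence $(k_j)$ must be finite. So $f$ stays with $a$ forever after sufficiently many initial successes, say $s$. But $\Gamma(s,r)>0$ for large $r$, which contradicts optimality.

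*Case 3: $V>\varepsilon/2$ and $\delta>0.828$.* Put $z=\varepsilon/0.172\in(0,1)$. Consider the lottery that uses the rule of Proposition 2 with $k_j=j+1$ for all $j$ with probability $2\delta-1$, and a balanced loyal rule otherwise. It has $R(1,0)=1$ and
$$R(1,q)=(2\delta-1)\frac{1-q}{1-\delta q}+2(1-q)(\varepsilon+\delta q)\le2\delta-1+\frac1{2\delta},$$
$$R(p,0)=\frac{p(1+\delta w)}{1-\delta^2w}+(2\delta-1)\frac{\delta^2p^2w}{1-\delta p}.$$
The rightmost expression in each line is convex in $\delta$ on $[0.828,1]$ and is at most $2$ at $\delta=1$.

At $\delta=0.828$ both are at most $1.275$. For $R(p,0)$ this is seen term by term. The first term is at most $1.104$, because the corresponding quadratic in $w$ has negative discriminant. The second is maximal at the root $p\approx0.798$ of $2\delta p^2-(3+\delta)p+2$, where it is below $0.171$. Since $Q(I)=0$, we conclude that
$$2V/\varepsilon\le2-0.725z.\tag{2}$$

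Now evaluate (1) at $(3/4,1/4)$:
$$\varepsilon M_\phi\ge1-\frac{8\delta}{16-3\delta^2}+\sum_{j\ge1}\frac{\beta_j}{4^j}\Big(\frac{3^j\varepsilon}{4-\delta}-\frac{3(4-\delta)}{16}\Big).$$
Replace $3^j$ by $\min\{3^j,9\}$. All brackets are then negative, so we may replace $\beta_j$ by $\delta^{j+1}$. This gives
$$\varepsilon M_\phi\ge\Big[1-\frac{8\delta}{16-3\delta^2}-\frac{3\delta^2}{16}\Big]+\varepsilon\Big[\frac{3\delta^2}{4(4-\delta)}+\frac{9\delta^3}{4(4-\delta)^2}\Big].$$
The first bracket is concave in $\delta$, exceeds $0.396$ at $\delta=0.828$ and exceeds $0.197$ at $\delta=1$. The second is increasing and exceeds $0.288$. Thus
$$R_\phi(3/4,1/4)\ge0.572/z+0.722>2-0.725z,$$
where we use $0.572/z+0.725z\ge2\sqrt{0.572\cdot0.725}>1.28$. By (2), $\phi$ does not attain minimax regret. ■

## 5 Patient Individuals

Identify $a$ with $+1$ and $b$ with $-1$. Let
$$\xi_t=a_t(2x_t-1),\qquad S_t=\xi_1+\dots+\xi_t .$$
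If arms are chosen by independent fair coins, the *signals* $\xi_t\in\{-1,1\}$ are independent with mean $p-q$, whatever the value of $p+q$.

By a *stopping time* we mean a possibly randomized stopping time $\tau\in\{0,1,\dots,\infty\}$ of the signals that is unchanged when all signals are reversed. Its *test rule* chooses by fair coins through round $\tau$ and chooses $\operatorname{sgn}S_\tau$ thereafter, breaking a tie at random. With $\Delta=|p-q|$, its regret is
$$\ell_\tau(\Delta)=\frac\Delta2\Big(1-\mathbb E_\Delta\big[\delta^\tau\operatorname{sgn}S_\tau\big]\Big),$$
where the subscript indicates the mean of the signals. Let $W=\min_\tau\max_\Delta\ell_\tau(\Delta)$. By compactness and the minimax theorem, the minimum exists and there is a distribution $\mu$ on $[0,1]$ with $\int\ell_\tau\,d\mu\ge W$ for all $\tau$.

We write $d=\Delta/\sqrt\varepsilon$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

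### 5.1 Action memory and test rules

We first need a test that detects large gaps quickly and rarely errs.

**Proposition 4** *For each $A\ge1$ there is a stopping time $\theta$ such that for all $\Delta\in(0,1]$, with $\Lambda=A+2\log(1+d)$,*
$$\Delta\,\mathbb P_\Delta(\theta<\infty,\ S_\theta\le0)\le4e^{-A}\sqrt\varepsilon,\qquad \Delta^2\,\mathbb E_\Delta(1-\delta^\theta)\le32\varepsilon\Lambda .$$

**Proof.** Let $t$ range over the powers of two up to $1/\varepsilon$. Stop at the first such $t$ with $S_t^2\ge2t\big(A+\log\frac1{\varepsilon t}\big)$, and never stop if there is none.

By Hoeffding's inequality, the probability of stopping at $t$ with $S_t\le0$ is at most $e^{-A}\varepsilon t\,e^{-\Delta^2t/2}$. Since $\Delta e^{-\Delta^2t/2}\le t^{-1/2}$, summing over $t$ gives the first claim.

Let $t_1$ be the smallest power of two with $t_1\ge8\Lambda/\Delta^2$. For $t\ge t_1$ the threshold for $|S_t|$ is at most $\Delta t/2$, so $\mathbb P_\Delta(\theta>t)\le e^{-\Delta^2t/8}$. Therefore
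$$\mathbb E_\Delta(1-\delta^\theta)\le\varepsilon\,\mathbb E_\Delta\min\{\theta,1/\varepsilon\}\le\varepsilon t_1\Big(1+\sum_{j\ge0}2^je^{-2^j}\Big)\le2\varepsilon t_1 .$$
The second claim follows from $t_1\le16\Lambda/\Delta^2$. ■

**Proposition 5** *For all $\delta$,*
$$W-C\varepsilon\log(2/\varepsilon)\le V_A\le W+\varepsilon/2 .$$
*Moreover, some behavioral rule with action memory, using no initial lottery, has maximal regret at most $W+C\varepsilon\log(2/\varepsilon)$.*

For the upper bound the individual encrypts his signals with a one-time pad (Shannon, 1949). His choices then serve both as a record and as fair coins. For the lower bound nature makes the two arms equally informative, so that an individual who once stops recording has no reason to resume.

**Proof.** *Upper bound.* Let $\tau$ attain $W$. The initial lottery resolves the randomization in $\tau$ and draws independent fair signs $y_1,y_2,\dots$. Choose $a_1=y_1$, then $a_{t+1}=y_{t+1}\xi_t$ for $1\le t\le\tau$, and $\operatorname{sgn}S_\tau$ from round $\tau+2$ on.

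When choosing $a_{t+1}$, the individual decodes the earlier signals from his choices, up to time $\min\{\tau,t-1\}$. So he knows whether $\tau\le t-1$, and the rule has action memory. Through round $\tau+1$ his choices are fair coins. His regret is thus $\frac\Delta2\big(1-\delta\,\mathbb E_\Delta[\delta^\tau\operatorname{sgn}S_\tau]\big)\le W+\varepsilon/2$.

To remove the lottery we use the sampling argument of Newman (1991). The regret of any rule is $C/\varepsilon$-Lipschitz in $(p,q)$. Draw $2^k$ rules independently from the lottery, with $2^k$ of order $C\varepsilon^{-3}$. Apply Hoeffding's inequality on a grid of mesh $\varepsilon^2$. With positive probability, the average regret of the sampled rules is at most $W+C\varepsilon$ everywhere. Fix such a sample. The individual makes his first $k$ choices by fair coins and thereafter follows the rule whose index they spell out. This costs at most $k\varepsilon$.

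*Lower bound.* Draw $\Delta$ from $\mu$, let $\Theta=\pm\Delta$ with equal probability, and set $p=(1+\Theta)/2$ and $q=(1-\Theta)/2$. Given $\Theta$, the signals are now independent with mean $\Theta$ whichever arms are chosen. The expected payoff of $a_t$ is $(1+\Theta a_t)/2$.

Given the past choices, a deterministic rule with action memory sets $a_{t+1}$ equal to one of $+1$, $-1$, $\xi_t$ and $-\xi_t$. In the first two cases the signal is lost, and in the last two it is recorded. Finding the best such rule is therefore a discounted dynamic program whose state is the list $h$ of recorded signals. Measuring payoffs by $\Theta a_t$, its value satisfies
$$U(h)=\max\Big\{\varepsilon\,|\mathbb E(\Theta\mid h)|+\delta U(h),\ \ \varepsilon\,\mathbb E(\Theta^2\mid h)+\delta\,\mathbb E\big(U(h,\xi)\mid h\big)\Big\}.$$
The first option leaves the state unchanged. So an optimal stationary policy sets $a_{t+1}=\xi_t$ for $t\le\tau$ and chooses $\operatorname{sgn}S_\tau$ thereafter, where $\tau$ can be taken symmetric. Omitting the regret of round one, we obtain $V_A\ge\delta\int\tilde\ell\,d\mu$, where
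$$\tilde\ell(\Delta)=\frac\Delta2\,\mathbb E_\Delta\big[(1-\Delta)(1-\delta^\tau)+\delta^\tau(1-\operatorname{sgn}S_\tau)\big]\le1 .$$

Take $\theta$ from Proposition 4 with $A=1+\log(1/\varepsilon)$. Considering the events $\{\tau\le\theta\}$ and $\{\tau>\theta\}$ separately gives
$$\ell_{\min\{\tau,\theta\}}(\Delta)\le\tilde\ell(\Delta)+\frac{\Delta^2}2\mathbb E_\Delta(1-\delta^\theta)+\Delta\,\mathbb P_\Delta(\theta<\infty,S_\theta\le0)\le\tilde\ell(\Delta)+C\varepsilon\log(2/\varepsilon).$$
The integral of the left side with respect to $\mu$ is at least $W$. ■

### 5.2 The value of minimax regret

For $\rho,d>0$ let
$$G(\rho,d)=\frac d2\left(1-\frac{\sinh(\rho d)}{\cosh\big(\rho\sqrt{d^2+2}\big)}\right),\qquad \kappa^-=\sup_d\inf_\rho G,\qquad \kappa^+=\inf_\rho\sup_dG .$$
Then $0<\kappa^-\le\kappa^+<\infty$, where finiteness holds because $G(\rho,d)\to\rho/2$ as $d\to\infty$.

**Proposition 6** *We have*
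$$\kappa^-\le\liminf_{\delta\to1}\frac{V_A}{\sqrt{1-\delta}}\le\limsup_{\delta\to1}\frac{V_A}{\sqrt{1-\delta}}\le\kappa^+ .$$

Numerical evaluation gives $\kappa^-\approx0.3358$, at $d\approx1.93$, and $\kappa^+\approx0.3360$, at $\rho\approx0.672$. We do not close the small gap between the two, and no proof relies on these decimals. They indicate that committing once $|S_t|$ reaches $0.672/\sqrt{1-\delta}$ is asymptotically within $0.1\%$ of the best that action memory allows.

**Proof.** By Proposition 5 it suffices to consider $W$. For $\Delta<1$ define $\alpha,\gamma\ge0$ by $\tanh\alpha=\Delta$ and $\cosh\gamma=\delta^{-1}\cosh\alpha$. A change of measure and the symmetry of $\tau$ give
$$\mathbb E_\Delta[\delta^\tau\operatorname{sgn}S_\tau]=\mathbb E_0\big[(\cosh\gamma)^{-\tau}\sinh(\alpha|S_\tau|);\ \tau<\infty\big].$$
The process $(\cosh\gamma)^{-t}\cosh(\gamma S_t)$ is a positive martingale under $\mathbb P_0$. As in Beibel and Lerche (1997), it follows that the right side is at most $\sup_r\sinh(r\alpha)/\cosh(r\gamma)$. Stopping when $|S_t|$ first equals $r$ yields exactly $\sinh(r\alpha)/\cosh(r\gamma)$.

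If $\varepsilon\to0$ and $\Delta/\sqrt\varepsilon\to d<\infty$, then $\alpha/\sqrt\varepsilon\to d$ and $\gamma/\sqrt\varepsilon\to\sqrt{d^2+2}$. This proves the lower bound.

For the upper bound, stop at $r=\lceil\rho/\sqrt\varepsilon\rceil$. Along any such sequence, $\ell_\tau/\sqrt\varepsilon\to G(\rho,d)$. If instead $d\to\infty$, then Wald's identity and the gambler's ruin formula give
$$\ell_\tau(\Delta)\le\varepsilon r/2+\Delta e^{-2r\Delta}=(\rho/2+o(1))\sqrt\varepsilon .$$
Since $\rho/2\le\sup_dG(\rho,d)$, the claim follows. ■

### 5.3 Comparison with perfect recall

**Proposition 7** *We have*
$$1<\liminf_{\delta\to1}\frac{V_A}V\le\limsup_{\delta\to1}\frac{V_A}V\le\frac{2\kappa^+}{1-1/\sqrt3}.$$

The last expression is approximately $1.59$. The first inequality holds because an individual who recalls payoffs can collect the observations of a test in a more profitable order.

**Proof.** For the last inequality take $p+q=1$ and $p-q=\pm\Delta$ with equal probability. Signals do not depend on choices, so with perfect recall it is optimal to choose $\operatorname{sgn}S_t$ in round $t+1$. We have $\mathbb E_\Delta(\operatorname{sgn}S_{t+1}-\operatorname{sgn}S_t)=\Delta\,\mathbb P_\Delta(S_t=0)$. The generating function of returns to zero then gives
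$$V\ge\frac\Delta2\Big(1-\frac{\delta\Delta}{\sqrt{1-\delta^2+\delta^2\Delta^2}}\Big).$$
Set $\Delta=\sqrt\varepsilon$ and apply Proposition 6.

For the first inequality it suffices to show that $V\le W-c\sqrt\varepsilon$ for small $\varepsilon$. We know that $c\sqrt\varepsilon\le W\le C\sqrt\varepsilon$. Take $\theta$ from Proposition 4 with $A$ a large constant. Then $\ell_\theta\le C\sqrt\varepsilon$ everywhere, and there are constants $0<d_0<d_1$ such that:

- for $d\le d_0$, every rule has regret at most $\Delta\le W/2$;
- for $d\ge d_1$, $\ell_\theta\le W/2$.

Let $\tau$ attain $W$. We first fix a small $s>0$ and then take $\varepsilon$ sufficiently small. The constants $c,C$ below do not depend on $s$. Put
$$n=\lfloor s/\varepsilon\rfloor,\qquad m=\lfloor s^2/\varepsilon\rfloor,\qquad N=n+m .$$
Regarding the signals as defined for all $t$, let
$$F=\{\tau>n,\ \sqrt n\le|S_n|\le2\sqrt n\},\qquad K=\Big\{\max_{n\le t\le N}|S_t-S_n|\le\sqrt n/2\Big\}.$$

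*Step 1. The test rarely ends early.* Let $H=\{\tau\le N,\ S_\tau\le0\}$ and $\Delta=n^{-1/2}$. From $W\ge\frac\Delta2\delta^N\mathbb P_\Delta(H)$ we get $\mathbb P_\Delta(H)\le C\sqrt s$. By symmetry and the Cauchy–Schwarz inequality,
$$\mathbb P_0(\tau\le N)\le2\mathbb P_0(H)\le2\sqrt{\mathbb P_\Delta(H)(1-\Delta^2)^{-N}}\le Cs^{1/4}.$$
Also $\mathbb P_0(K^c)\le2e^{-n/(8m)}$. The central limit theorem now gives
$$\mathbb P_0(F\cap K\cap\{\tau>N\})\ge c.\tag{3}$$

*Step 2. Reordering the test.* On $F$, call $\lambda=\operatorname{sgn}S_n$ the leader and modify the test rule as follows. Draw the coins $a_{n+1},\dots,a_N$ in advance. First make all the choices of the leader that they prescribe, and store the payoffs. Then simulate the test, using a stored payoff whenever it calls for the leader and making an actual choice whenever it calls for the other arm. Commit as soon as the simulated test does. The original and modified rules can be coupled so that they differ only in rounds $n+1,\dots,N$.

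Let $r_t$ be the number of coins in $(t,N]$ that show the leader. On $F\cap K$, any commitment made by time $N$ is to the leader. So the only effect is to postpone each choice of the other arm from round $t$ to round $t+r_t$. The discounted share of the leader rises by
$$Y=\varepsilon\sum_{n<t\le\min\{\tau,N\}}\mathbf 1\{a_t=-\lambda\}\,\delta^{t-1}(1-\delta^{r_t}).$$
By symmetry assume $p-q=\Delta>0$. Then regret falls by at least
$$\Delta\,\mathbb E[\lambda Y;F\cap K]-\varepsilon m\Delta\,\mathbb P_\Delta(F\setminus K).\tag{4}$$

Define $\bar Y$ by replacing the indicator in $Y$ with $1/2$ and $r_t$ with $(N-t)/2$. Conditional on the first $n$ rounds, $\mathbb E|Y-\bar Y|\le C\sqrt\varepsilon$. Indeed, replacing $r_t$ costs at most $C\varepsilon^2m^{3/2}$ in expectation, and the remaining difference is a stopped martingale with variance at most $\varepsilon^2m$.

Hoeffding's inequality gives
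$$\Delta\,\mathbb P_\Delta(F)\le\Delta\exp\big(-(\Delta\sqrt n-2)_+^2/2\big)\le C/\sqrt n .\tag{5}$$
If $\Delta m\le\sqrt n/4$, then $\mathbb P_\Delta(K^c\mid F)\le2e^{-n/(32m)}$. Otherwise $\Delta\sqrt n>n/(4m)$ and the middle term of (5) is at most $Ce^{-c/s}/\sqrt n$. In both cases $\Delta\,\mathbb P_\Delta(F\setminus K)\le Ce^{-c/s}/\sqrt n$. Hence (4) is at least
$$\Delta\,\mathbb E_\Delta[\lambda\bar Y;F\cap K]-\eta,\qquad \eta=Ce^{-c/s}\sqrt\varepsilon+C\varepsilon/\sqrt s .$$

For $\Delta=1$ the event $F$ has probability zero, so let $\Delta=\tanh\alpha<1$. Reversing all signals preserves $\bar Y$, $F$ and $K$, and $\lambda=\operatorname{sgn}S_N$ on $F\cap K$. Therefore
$$\mathbb E_\Delta[\lambda\bar Y;F\cap K]=\mathbb E_0\big[\bar Y(\cosh\alpha)^{-N}\sinh(\alpha|S_N|);\,F\cap K\big]\ge0 .$$
On the event in (3) we have $\bar Y\ge cs^4$ and $|S_N|\ge\sqrt n/2$. So this expectation is at least $cs^{9/2}$ when $d_0\le d\le d_1$. The modified rule thus has regret at most $W+\eta$ everywhere, and at most $W+\eta-cs^{9/2}\sqrt\varepsilon$ for $d_0\le d\le d_1$.

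*Step 3. Mixing.* Use the test rule of $\theta$ with probability $s^5$ and the modified rule otherwise. Regret is at most
$$\begin{cases}W/2&\text{if }d\le d_0,\\ W+\eta-cs^{9/2}\sqrt\varepsilon+Cs^5\sqrt\varepsilon&\text{if }d_0\le d\le d_1,\\ W+\eta-s^5W/2&\text{if }d\ge d_1.\end{cases}$$
For $s$ small and then $\varepsilon$ small, each bound lies below $W$ by a fixed positive multiple of $\sqrt\varepsilon$. ■

## References

[1] Anscombe, F.J. (1963), "Sequential Medical Trials," *J. Amer. Statist. Assoc.* **58**, 365-83.

[2] Beibel, M. and H.R. Lerche (1997), "A New Look at Optimal Stopping Problems Related to Mathematical Finance," *Statistica Sinica* **7**, 93-108.

[3] Berry, D.A. and B. Fristedt (1985), *Bandit Problems: Sequential Allocation of Experiments*, Chapman and Hall, London.

[4] Bikhchandani, S., Hirshleifer, D. and I. Welch (1992), "A Theory of Fads, Fashion, Custom, and Cultural Change as Informational Cascades," *J. Polit. Econ.* **100**, 992-1026.

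[5] Garivier, A., Kaufmann, E. and T. Lattimore (2016), "On Explore-Then-Commit Strategies," *Advances in Neural Information Processing Systems* **29**.

[6] Geiger, M., Eloy, C. and M. Wyart (2021), "How Memory Architecture Affects Learning in a Simple POMDP: The Two-Hypothesis Testing Problem," arXiv:2106.08849.

[7] Hirshleifer, D. and I. Welch (2002), "An Economic Approach to the Psychology of Change: Amnesia, Inertia, and Impulsiveness," *J. Econ. Manag. Strategy* **11**, 379-421.

[8] Newman, I. (1991), "Private vs. Common Random Bits in Communication Complexity," *Inform. Process. Lett.* **39**, 67-71.

[9] Schlag, K.H. (2003), "On the Value of Randomizing and Limiting Memory in Repeated Decision-Making under Minimal Regret," Mimeo, European University Institute.

[10] Shannon, C.E. (1949), "Communication Theory of Secrecy Systems," *Bell System Tech. J.* **28**, 656-715.

[11] Smith, C.V. and R. Pyke (1965), "The Robbins-Isbell Two-Armed-Bandit Problem with Finite Memory," *Ann. Math. Statist.* **36**, 1375-86.

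[12] Smith, L., Sørensen, P.N. and J. Tian (2021), "Informational Herding, Optimal Experimentation, and Contrarianism," *Rev. Econ. Stud.* **88**, 2527-54.

[13] Vogel, W. (1960), "An Asymptotic Minimax Theorem for the Two Armed Bandit Problem," *Ann. Math. Statist.* **31**, 444-51.
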